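# How Many BFS-Trees Cover a Random Network?

Claude

*Autonomous unpublished manuscript*

**Abstract—** A network monitor observes the links of one breadth-first-search (BFS) tree. Breitbart, Dragan and Gobjuka asked for the fewest monitors that observe every link, either when the trees may be chosen (the E-Problem) or when they are arbitrary (the A-Problem). We determine the optimum on random networks in a wide range of densities. Let $G(n,p)$ have mean degree $d=np\ge(\ln n)^{100}$, let $d^t$ be the first power of $d$ that reaches $n$, and put $c=d^t/n$. If $c\to\infty$ and $c/d\to0$, then with high probability the optimum of the E-Problem is

$$(1+o(1))\,\frac d2\,\max\Big\{1,\ \min\Big\{2,\frac{2\ln(n/d)}{c}\Big\},\ \frac{\ln n}{c+de^{-c}}\Big\}.$$

The three terms are three different lower bounds, and a polynomial-time algorithm attains their maximum asymptotically. If moreover $c\ge3\ln n$, we also determine the asymptotic optimum of the A-Problem. Finally, we consider Waxman graphs with a fixed distance parameter and mean degree of order $n^x$, where $0<x<1$ and $1/x$ is not an integer. There we determine the E-optimum asymptotically and show that the A-optimum is polynomially larger.

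**Classification:** Random Graphs, BFS-tree, Network Monitoring, Lower Bounds

## I. INTRODUCTION

A monitor that probes along shortest paths sees only a spanning tree of the network. Several monitors are needed to see every link, and each adds traffic. Breitbart, Dragan and Gobjuka [1] posed two versions of the placement problem. In the E-Problem the operator chooses both the roots and their BFS-trees. In the A-Problem the roots must work for every choice of trees. They gave logarithmic approximation algorithms and tested them on random and real topologies. Their heuristics greatly improved on naive placement, and in their simulations the A-Problem needed about 40% more roots than the E-Problem.

A comparison with naive placement does not show how much further improvement is possible. That requires a lower bound valid for every placement. The obvious bound for a network of mean degree $d$ is about $d/2$, because a tree has fewer edges than nodes.

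In this paper we find when this bound is asymptotically correct for $G(n,p)$, and what replaces it otherwise. We assume that $d\ge(\ln n)^{100}$ and that no power of $d$ is within a constant factor of $n$. Two further obstructions appear. Some nodes may be far from all roots, so that they are leaves in almost all trees. Some links may join nodes that are equidistant from each root, so that they lie in no tree. We prove that these obstructions and the edge count together determine the optimum. The answer is not monotone in $d$, and it can exceed $d/2$ by a factor of order $\ln n/\ln\ln n$.

We also compare the two problems. For mean degree of order $n^x$, with $0<x<1$ and $1/x$ not an integer, their ratio is at least a positive power of $n$. This holds in $G(n,p)$ and in the Waxman model with a fixed distance parameter.

Section II reviews earlier work. Section III gives the model, the main theorem and some standard estimates. Section IV proves the lower bounds, and Section V gives an algorithm that meets them. Section VI treats the A-Problem and the Waxman model. Section VII concludes.

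## II. RELATED WORK

Bejerano and Rastogi [2] study link monitoring when every node has a fixed routing tree. Foucaud et al. [3] study the A-Problem under the name *distance-edge-monitoring*, and bound its optimum between the arboricity and the vertex cover number. Neither paper determines the optimum on random graphs.

Blondel et al. [4] estimate the fraction of edges of $G(n,p)$ that lie on shortest paths from one source. Erlebach, Hall and Mihalák [5] study approximate discovery of $G(n,p)$ from random sources. In both papers a source sees all its shortest paths at once. Our first two lower bounds arise because it sees only one tree.

The closest work in technique is that of Bollobás, Mitsche and Prałat [6] on the metric dimension of $G(n,p)$. They identify the quantity $c/d+e^{-c}$ and, for $c\ge\ln\ln n$, show that the metric dimension is $\ln n/(c/d+e^{-c})$ up to a factor $2+o(1)$. We follow their ball estimates, their use of random roots, and their scheme of exposing the graph around a root set before taking a union bound. However, their lower bound produces two nodes with equal distance vectors, whereas we need two *adjacent* such nodes. The leaf obstruction and the assignment of edges to trees have no counterpart there.

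Krivelevich and Zhukovskii [7] study reconstruction of $G(n,p)$ from distance queries. For fixed $t\ge3$, their Lemma 4.1 implies the upper bound of our Theorem VI.1 up to a constant factor. We add the sharp constant and a matching lower bound for optimally placed roots.

## III. MODEL

Let $G=(V,E)$ be a connected graph with $n$ nodes. We write $B_j(X)$ for the set of nodes within distance $j$ of $X$, with $B_{-1}(X)=\emptyset$. An edge $uv$ gives two *arcs*, $(u,v)$ and $(v,u)$. Put

$$\Pi(u,v)=\{r\in V:\operatorname{dist}(r,u)<\operatorname{dist}(r,v)\}.$$

A BFS-tree rooted at $r$ is obtained by choosing, separately for every $v\ne r$, a *parent*: a neighbor $u$ with $r\in\Pi(u,v)$. Following [1], an edge is *horizontal* for $r$ if its ends are equidistant from $r$. It is *unavoidable* for $r$ if one end is the only possible parent of the other. Horizontal edges lie in no BFS-tree rooted at $r$, while edges incident with $r$ lie in all of them.

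- $\mathrm{opt}_E(G)$ is the least size of a set $R\subseteq V$ such that *some* choice of one BFS-tree per root in $R$ covers $E$.
- $\mathrm{opt}_A(G)$ is the least size of a set $R\subseteq V$ such that *every* such choice covers $E$.

**Observation 1:** Suppose that $F\subseteq E$ is oriented so that, at every node $v$, the entering arcs $(u,v)$ can be assigned distinct roots from their sets $R\cap\Pi(u,v)$. Then some BFS-trees rooted at $R$ cover $F$.

**Observation 2 ([1]):** A set $R$ is feasible for the A-Problem if and only if every edge is unavoidable for some root in $R$.

Except in Section VI-B, $G=G(n,p)$ with $p<1$. Put $d=np$ and $\lambda=\ln n$. Let $t\ge2$ be the least integer with $d^t\ge n$, and put

$$c=d^t/n,\qquad b=c/d=d^{t-1}/n .$$

Note that $p\le b$. Our standing assumption is

$$d\ge\lambda^{100},\qquad c\to\infty,\qquad b\to0. \tag{1}$$

Seen from a root, most nodes are at distance $t$. A fraction of about $b$ is nearer, and a fraction of about $e^{-c}$ is farther. Define

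$$k_0=\frac d2,\qquad k_1=\min\Big\{d,\frac{\ln(n/d)}b\Big\},\qquad k_2=\frac{\lambda}{2(b+e^{-c})},\qquad \kappa=\max\{k_0,k_1,k_2\}.$$

We write *w.h.p.* for probability $1-o(1)$, and *w.o.p.* (with overwhelming probability) for probability $1-n^{-\omega(1)}$.

**Theorem III.1:** Under (1), w.h.p. $\mathrm{opt}_E(G)=(1+o(1))\kappa$.

As an example, fix $t\ge3$ and $y>0$, and let $d^t=y\,n\ln n$. The theorem gives the five regimes of Table I.

| Range of $y$ | Limit of $\mathrm{opt}_E/(d/2)$ | Obstruction |
|---|---|---|
| $0<y<1/t$ | $2$ | leaves |
| $1/t<y\le1/2$ | $1/y$ | horizontal edges |
| $1/2\le y\le1-1/t$ | $2$ | leaves |
| $1-1/t\le y\le2-2/t$ | $(2-2/t)/y$ | leaves |
| $y\ge2-2/t$ | $1$ | edge count |

*TABLE I. The optimum of the E-Problem when $d^t=y\,n\ln n$.*

The proofs use Chernoff's bounds [8, Ch. 2]. If $X$ is a sum of independent indicators, or is hypergeometric, and has mean $\mu$, then for $x>0$ and $0<\gamma<1$,

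$$\Pr(|X-\mu|\ge x)\le2e^{-x^2/(2\mu+x)},\quad \Pr(X\le\gamma\mu)\le e^{-f(\gamma)\mu},\quad \Pr(X\ge x)\le(e\mu/x)^x. \tag{2}$$

Here $f(\gamma)=1-\gamma+\gamma\ln\gamma$, which tends to 1 as $\gamma\to0$. We also use Harris's inequality [8, Ch. 2]: the probability that several increasing events all occur is at least the product of their probabilities.

We often *expose* the pairs of nodes that meet $B_j(X)$, layer by layer. This determines $B_{j+1}(X)$ and leaves all other pairs independent. Put $\eta=d^{-1/3}$ and $\xi=d^{-1/4}$. By (1), $t\le\lambda$ and $3\eta\lambda\le\xi\le\lambda^{-25}$. The following estimates are standard; compare [6].

**Lemma III.1:** Under (1), the following hold w.o.p.

- **(P1)** All degrees lie between $(1-\xi)d$ and $(1+\xi)d$. For all $X\subseteq V$ and $0\le j\le t$,
$$\big(1-\xi-3|X|d^j/n\big)|X|d^j\le|B_j(X)|\le(1+\xi)|X|d^j .$$
- **(P2)** Uniformly over sets $X$ of size 1 or 2, $|V\setminus B_t(X)|=(1+o(1))ne^{-c|X|}+O(\lambda^3)$.
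- **(P3)** The diameter is at most $t+1$.
- **(P4)** If $c<2\lambda$, any two nodes have at most $\lambda^2$ common neighbors.

*Proof:* By (2), all degrees are within $\eta d$ of $d$. This gives the upper bound in (P1).

If $|X|=x\le1/p$, then $|B_1(X)|$ stochastically dominates a binomial variable with mean $n(1-(1-p)^x)\ge dx(1-px/2)$. Hence $|B_1(X)|\ge(1-\eta-px)dx$, except with probability $\exp(-\Omega(xd^{1/3}))$. This permits a union bound over the at most $n^x$ sets of each size $x$. For $x>1/p$ the inequality is trivial. Iterating it, and using $p|B_i(X)|\le2|X|d^{i+1}/n$, gives the lower bound in (P1).

For (P2), expose the pairs meeting $B_{t-2}(X)$, and let $S=B_{t-1}(X)\setminus B_{t-2}(X)$. Unless (P1) fails, $p|S|=(1+O(\xi+b))c|X|$. The variable $|V\setminus B_t(X)|$ is then binomial with mean $\mu=(1-o(1))n(1-p)^{|S|}$. If $c\le\lambda^2$, then $p\le b\le\xi$ and $c\xi\to0$, so $\mu=(1+o(1))ne^{-c|X|}$. Otherwise both $\mu$ and $ne^{-c|X|}$ are $o(1)$. By (2), the deviation from $\mu$ is w.o.p. $O(\lambda\sqrt\mu+\lambda^2)=O(\mu/\lambda+\lambda^3)$.

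For (P3), expose the pairs meeting $B_{t-1}(v)$. By (P1) and (P2), $(1-o(1))n$ nodes are at distance exactly $t$ from $v$. A node outside $B_t(v)$ is adjacent to none of them with probability at most $e^{-d/2}$.

Finally, (P4) follows from (2), since $np^2\le c$. ∎

If $c\ge2\lambda$, then $\kappa=k_0$. If $c<2\lambda$, then $d^2<2n\lambda$, so

$$d\le n^{1/2+o(1)},\qquad \ln(n/d)\ge(1/2-o(1))\lambda,\qquad \kappa\le d\lambda. \tag{3}$$

In both cases $\kappa=o(n)$. From now on $0<\varepsilon<1/2$ is fixed and $n$ is large.

## IV. LOWER BOUNDS

Counting edges gives $\mathrm{opt}_E\ge|E|/(n-1)=(1+o(1))k_0$. We prove the bounds $k_1$ and $k_2$ whenever they exceed $k_0$. Adding roots preserves feasibility, so it suffices to exclude root sets of one given size. We first show that every placement leaves many nodes far from all roots.

**Lemma IV.1:** Assume (1) and $d\le n^{2/3}$. Let $1\le j\le t-1$ and $a=d^j/n$. Let $k\ge1$ satisfy $ka\le\lambda$ and $ne^{-ka}\ge k\lambda^2$. Then w.h.p. every set $R$ of $k$ nodes satisfies $|V\setminus B_j(R)|\ge\frac12ne^{-ka}$.

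*Proof:* Fix $R$ and expose the pairs meeting $B_{j-2}(R)$. Unless (P1) fails, $|B_{j-1}(R)|\le(1+\xi)ka/p=o(n)$. The other nodes lie outside $B_j(R)$ independently, each with probability at least

$$(1-p)^{(1+\xi)ka/p}=(1-o(1))e^{-ka}.$$

Here we used $p\le\xi$ and $ka\le\lambda$. By (2), the conclusion fails for $R$ with probability $\exp(-\Omega(k\lambda^2))$. There are at most $e^{k\lambda}$ sets $R$. ∎

### A. Leaves

**Theorem IV.1:** Assume (1) and $k_1>k_0$. Then w.h.p. $\mathrm{opt}_E(G)>(1-\varepsilon)k_1$.

*Proof:* The hypothesis gives $c<2\lambda$, so (3) applies. Let $k=\lfloor(1-\varepsilon)k_1\rfloor$. Then $kb\le(1-\varepsilon)\min\{c,\ln(n/d)\}$, and hence

$$ne^{-kb}\ge\max\{e^{\varepsilon c}\,ne^{-c},\ dn^{\varepsilon/3}\}. \tag{4}$$

By Lemma IV.1, w.h.p. for every $k$-set $R$ the set $U=V\setminus B_{t-1}(R)$ has at least $\frac12ne^{-kb}$ nodes.

Suppose that trees rooted at $R$ cover $E$, and let $u\in U$. At most $k\le(1-\varepsilon)d$ edges at $u$ are covered with $u$ as the child. So at least $\varepsilon d/2$ are covered with $u$ as the parent. In each such case the child is at distance at least $t+1$ from the root. A root and a child determine the parent. Therefore, by (P2),

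$$\frac{\varepsilon d}2\,|U|\le\sum_{r\in R}|V\setminus B_t(r)|\le d\,\big(2ne^{-c}+O(\lambda^3)\big).$$

Thus $ne^{-kb}=O(ne^{-c}+\lambda^3)$. This contradicts (4), because $c\to\infty$. ∎

### B. Horizontal edges

A placement need not behave like a random one. For example, it may contain most neighbors of one of its own roots. The next proof shows that there are few such roots and handles them by the pigeonhole principle.

**Theorem IV.2:** Assume (1) and $k_2>k_0$. Then w.h.p. for every set $R$ of $k=\lfloor(1-\varepsilon)k_2\rfloor$ nodes, some edge is horizontal for all roots in $R$. In particular, $\mathrm{opt}_E(G)>(1-\varepsilon)k_2$.

*Proof:* The hypothesis says that $c+de^{-c}<\lambda$. Hence $c<\lambda$, (3) applies, and $e^{-c/3}\le\xi$. Also $k\le d\lambda/(2c)$. For a $k$-set $R$ and $r\in R$, put

$$D=B_{t-2}(R),\qquad U=V\setminus B_{t-1}(R),\qquad S_r=B_{t-1}(r)\setminus D .$$

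Let $g_r$ be the number of neighbors of $r$ in $R$. We first show that w.h.p. every $R$ has the following three properties.

- **(a)** $|U|\ge\frac12ne^{-kb}$.
- **(b)** $|S_r|\ge(1-g_r/d-d^{-1/5})\,d^{t-1}$ for every $r\in R$.
- **(c)** For $x\in\{1/2,\lambda^{-2}\}$, at most $2k/(xd)$ roots have $g_r\ge xd$.

Property (a) follows from Lemma IV.1, since $ne^{-kb}\ge n^{(1+\varepsilon)/2}\ge k\lambda^2$.

For (b), let $R^+=R\cup B_1(r)$. Then $|R^+|=k+\deg r-g_r\le2d\lambda$ and $B_{t-2}(R^+)=D\cup S_r$. Since $3|R^+|d^{t-2}/n\le6\lambda b\le\xi$, property (P1) gives

$$|S_r|\ge\big((1-2\xi)|R^+|-(1+\xi)k\big)d^{t-2}\ge(d-g_r-6\xi\lambda d)\,d^{t-2}.$$

This proves (b), because $6\xi\lambda\le d^{-1/5}$.

If (c) fails, take $h=\lfloor2k/(xd)\rfloor+1\le3\lambda^3$ roots with $g_r\ge xd$. By (P4), together they have at least $hxd-\binom h2\lambda^2\ge hxd/2>k$ distinct neighbors in $R$. This is impossible.

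Now fix $R$ and expose the graph in three rounds.

*Round 1.* Expose the pairs meeting $D$. This determines $U$ and all $S_r$ and $g_r$. Suppose that (a)–(c) hold. Let $R_0=\{r\in R:g_r\ge d/2\}$, so that $|R_0|\le4k/d=o(\lambda)$.

Put $q_r=(1-p)^{|S_r|}$. By (b), every $r\notin R_0$ has $q_r\le e^{-c/3}\le\xi$. By (b) and (c), all but $2\lambda^3$ roots have $q_r\le(1+o(1))e^{-c}$. Hence

$$\sum_{r\in R\setminus R_0}q_r\le(1+o(1))ke^{-c}+o(1).$$

*Round 2.* Expose the pairs between $U$ and $\bigcup_rS_r$. Call $u\in U$ *typical* if it has a neighbor in $S_r$ for every $r\in R\setminus R_0$. These events are independent for different $u$. By Harris's inequality, each has probability at least $\prod_{r\in R\setminus R_0}(1-q_r)$. So the expected number of typical nodes is at least

$$\tfrac12\,n\exp\big(-kb-(1+o(1))ke^{-c}-o(1)\big)\ge n^{(1+\varepsilon)/2-o(1)}.$$

At least half this many are typical, except with probability $\exp(-n^{(1+\varepsilon)/2-o(1)})$.

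Classify the typical nodes by the set of roots $r\in R_0$ for which they have a neighbor in $S_r$. There are $2^{|R_0|}=n^{o(1)}$ classes, so a largest class $U'$ has $n^{(1+\varepsilon)/2-o(1)}$ nodes or more.

*Round 3.* Expose the pairs inside $U'$. They contain no edge with probability at most

$$\exp\Big(-p\binom{|U'|}2\Big)\le\exp\big(-dn^{\varepsilon-o(1)}\big).$$

There are at most $\exp(d\lambda^2)$ sets $R$, and $d\le n^{1/2+o(1)}$. Both failure probabilities therefore permit a union bound. So w.h.p. $U'$ contains an edge for every $R$.

A node of $U$ has no neighbor in $D$. Its distance from $r$ is thus $t$ if it has a neighbor in $S_r$, and is $t+1$ otherwise, by (P3). All nodes of $U'$ consequently have the same distance from $r$, for every $r\in R$. An edge inside $U'$ is horizontal for all roots. ∎

## V. AN ASYMPTOTICALLY OPTIMAL ALGORITHM

We now show that no other obstruction affects the leading term. Fix $0<\delta<1/16$ so small that

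$$(1+\varepsilon)f(16\delta)>1+\varepsilon/2. \tag{5}$$

Put

$$k=(1+\varepsilon)\kappa,\qquad s=\lceil\delta(ke^{-c}+\lambda)\rceil .$$

Note that $s=o(\kappa)$. Let $R$ contain every node independently with probability $k/n$, independently of $G$. Call an arc $(u,v)$ *strong* if $|R\cap\Pi(u,v)|\ge2s$.

The algorithm is given in Figure 1. It assigns edges to the roots in $R$ by bipartite matching, and uses a small set $Q$ of extra roots for the exceptions. The orientation in its second branch is obtained from an Euler tour. The running time is polynomial.

```
Input:  A graph G = (V,E) and the parameters p, ε
Output: A set of roots and one BFS-tree per root

put each node into R independently with probability k/n
if c ≤ ln(n/d) then
    let Q contain one end of each edge that has no strong arc
    orient each edge of G − Q along a strong arc
else
    let Q := { u : |R ∩ B_{t−1}(u)| < 15δkb }
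    orient G − Q so that each v has in-degree at most ⌈deg(v)/2⌉
for each node v do
    match the arcs (u,v) to distinct roots r ∈ R ∩ Π(u,v)
        (report failure if this is impossible)
    if (u,v) is matched to r, make u the parent of v in T_r
choose all remaining parents in the trees T_r, r ∈ R ∪ Q, arbitrarily
return R ∪ Q and these trees
```

*Fig. 1. The Sample-and-Match algorithm for the E-Problem.*

**Theorem V.1:** Under (1), w.h.p. Sample-and-Match covers $E$ with at most $(1+\varepsilon+o(1))\kappa$ trees.

Since $\varepsilon$ is arbitrary, this theorem and Section IV together prove Theorem III.1. We begin with a standard expansion count for random bipartite graphs.

**Lemma V.1:** For all constants $C\ge1$, $0<\rho<1$ and $\delta>0$, there is a constant $L$ with the following property. Let at most $CN$ independent random subsets of an $N$-element set be given, each uniform conditional on its size. Let $s\ge\delta\lambda$ be an integer. With probability $1-O(n^{-3})$, for all $j$ with $s\le j\le\rho N-s$, any $j$ of the subsets that each have at least $L$ elements have a union of size at least $j+s$.

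*Proof:* Condition on the sizes. Put $z=j+s\le2j$ and $x=z/N\le\rho$. A subset of size at least $L$ lies inside a given $z$-set with probability at most $x^L$. For $L\ge3$, the failure probability for a given $j$ is therefore at most

$$\binom{\lfloor CN\rfloor}j\binom Nz x^{Lj}\le\Big(\frac{2eC}x\Big)^j\Big(\frac ex\Big)^{2j}x^{Lj}\le\big(2Ce^3\rho^{L-3}\big)^j.$$

Choose $L$ so that the last base is at most $e^{-3/\delta}$, and sum over $j\ge s$. ∎

**Lemma V.2:** W.h.p. the following holds at every node $v$. Any set of at most $(1+\varepsilon/2)\kappa$ strong arcs $(u,v)$ can be assigned distinct roots from the sets $R\cap\Pi(u,v)$.

*Proof:* Fix $v$. Run breadth-first search from $v$, processing the nodes of depth at most $t-2$ one at a time. When a node of depth $j$ is processed, at most $2d^{j+1}$ nodes have been discovered, unless (P1) fails. Its number of children is binomial, and is w.o.p. at least $(1-\eta-2d^{j+1}/n)d$.

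For a neighbor $u$ of $v$, let $Y_u$ be the set of its descendants at depth $t-1$. If $t=2$, then $Y_u=\{u\}$. These sets are disjoint, and

$$|Y_u|\ge(1-\xi-3b)d^{t-2}.$$

Now reveal $R$ and put $R'=R\setminus B_{t-1}(v)$. W.o.p. $N=|R'|=(1+o(1))k$. Let $\Gamma(u)$ be the set of roots in $R'$ with a neighbor in $Y_u$. Such a root is within distance $t-1$ of $u$ but not of $v$, so

$$\Gamma(u)\subseteq R\cap\Pi(u,v).$$

The pairs between $R'$ and the sets $Y_u$ have not been exposed. Hence the sets $\Gamma(u)$ are independent. Each contains the members of $R'$ independently, with probability $1-(1-p)^{|Y_u|}\ge(1-o(1))b$.

Take $L$ from Lemma V.1 with $C=3$ and $\rho=(1+3\varepsilon/4)/(1+\varepsilon)$. Note that $\deg v\le3N$ and $(1+\varepsilon/2)\kappa\le\rho N-s$. Call $u$ *poor* if $|\Gamma(u)|<L$. Since $kb\ge c/2\to\infty$, the expected number $\mu$ of poor neighbors satisfies

$$\mu\le2d\,e^{-(1-o(1))kb}.$$

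We claim that $\mu=o(s)$. If $c\ge2\lambda$, then $kb\ge(1+\varepsilon)\lambda$, so $\mu=o(1)$. Otherwise (3) gives $\ln(n/d)\ge(1-o(1))\ln d$, and so

$$kb\ge(1+\varepsilon)k_1b\ge(1+\varepsilon-o(1))\min\{c,\ln d\}.$$

Then $\mu=o(de^{-c}+1)=o(s)$, as claimed. By (2), there are $s$ or more poor neighbors with probability at most $(e\mu/s)^s=n^{-\omega(1)}$.

Suppose that there are fewer than $s$ poor neighbors and that the conclusion of Lemma V.1 holds. We check Hall's condition for a nonempty set $J$ of at most $(1+\varepsilon/2)\kappa$ strong arcs into $v$.

If $|J|\le2s$, any one arc of $J$ already has $|J|$ available roots. If $|J|>2s$, then $J$ contains $j\ge|J|-s>s$ arcs whose tails are not poor. Their sets $\Gamma(u)$ together contain at least $j+s\ge|J|$ roots.

Hall's theorem gives the assignment. The failure probability is $O(n^{-3})$ for each $v$. ∎

*Proof of Theorem V.1:* W.h.p. $|R|=(1+o(1))k$. Edges meeting $Q$ are covered by the trees rooted in $Q$. By Observation 1 and Lemma V.2, it suffices to show that w.h.p. $|Q|=o(d)$, all chosen arcs are strong, and all in-degrees are at most $(1+\varepsilon/2)\kappa$. Fix a graph satisfying Lemma III.1. The probabilities below refer to $R$.

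*Case 1: $c\le\ln(n/d)$.* Here $\kappa\ge k_1=d$, so (P1) gives the in-degree bound. The chosen arcs are strong by construction.

For an edge $uv$, the set $\Pi(u,v)$ contains the two disjoint sets

$$B_{t-1}(u)\setminus B_{t-1}(v)\qquad\text{and}\qquad B_t(u)\setminus B_t(v).$$

Apply (P1) and (P2) to $\{v\}$ and $\{u,v\}$. Since $\lambda^3=o(bn)$, we obtain $|\Pi(u,v)|\ge(1-o(1))(b+e^{-c})n$.

The sets $\Pi(u,v)$ and $\Pi(v,u)$ are disjoint. The number of roots in their union is therefore binomial with mean

$$M\ge(2-o(1))k(b+e^{-c})\ge(1+\varepsilon-o(1))\lambda .$$

If neither arc is strong, this number is less than $4s\le16\delta M$. By (2) and (5), this has probability at most $n^{-1-\varepsilon/2}$. The expected size of $Q$ is thus at most $dn^{-\varepsilon/2}$. By Markov's inequality, $|Q|=o(d)$ w.h.p.

*Case 2: $c>\ln(n/d)$.* The in-degree bound follows from $\kappa\ge d/2$. Here $kb\ge(1+\varepsilon)\ln(n/d)$.

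We also have $kb\ge\lambda/3$. This is immediate if $d\le n^{2/3}$, and otherwise $kb\ge c/2\ge n^{1/3}/2$. Since $e^{-c}<p\le b$, it follows that $s\le5\delta kb$.

For each $u$, the variable $|R\cap B_{t-1}(u)|$ is binomial with mean $(1+o(1))kb$. By (2) and (5), $\Pr(u\in Q)\le(d/n)^{1+\varepsilon/2}$. The expected size of $Q$ is at most $dp^{\varepsilon/2}$, so $|Q|=o(d)$ w.h.p.

For distinct $u$ and $v$, (P1) gives $|B_{t-1}(u)\cap B_{t-1}(v)|=o(bn)$. By the last bound in (2), and since $kb\ge\lambda/3$, w.o.p. every such intersection contains at most $5\delta kb$ roots. Consequently, for every arc $(u,v)$ with $u\notin Q$,

$$|R\cap\Pi(u,v)|\ge|R\cap(B_{t-1}(u)\setminus B_{t-1}(v))|\ge10\delta kb\ge2s.$$

So all chosen arcs are strong. ∎

## VI. THE A-PROBLEM VERSUS THE E-PROBLEM

### A. Erdős–Rényi model

**Theorem VI.1:** Assume (1) and $c\ge3\lambda$. Then w.h.p. $\mathrm{opt}_E(G)=(1+o(1))d/2$, whereas

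$$\mathrm{opt}_A(G)=\begin{cases}(1-o(1))\,n&\text{if }t=2,\\[1ex](1+o(1))\,\dfrac{d\ln(bn)}{2b}&\text{if }t\ge3.\end{cases}$$

*Proof:* The first statement is a case of Theorem III.1.

Expose the pairs meeting $B_{t-2}(r)$. For a node outside $B_{t-1}(r)$, the number of neighbors in $B_{t-1}(r)$ is binomial with mean $(1+o(1))c$. It is less than 2 with probability at most $n^{-3+o(1)}$. So w.h.p., for every $r$, each node outside $B_{t-1}(r)$ has at least two possible parents. Every edge unavoidable for $r$ then meets $B_{t-2}(r)$. By Observation 2, if $R$ is feasible, then $W=V\setminus B_{t-2}(R)$ is an independent set.

For $t=2$ we have $W=V\setminus R$. A union bound shows that w.h.p. all independent sets have size $O(\lambda/p)=o(n)$, which settles this case.

Let $t\ge3$. Put $a=d^{t-2}/n=b/d$ and $k^*=\ln(bn)/(2a)$. We have $d<\sqrt n\le bn$ and $\sqrt{bn}\le d^{t-2}$.

*Lower bound.* Let $k=\lfloor(1-\varepsilon)k^*\rfloor\le\lambda/a$. Then

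$$ne^{-ka}\ge n(bn)^{-(1-\varepsilon)/2}\ge n^{\varepsilon/4}/a\ge k\lambda^2 .$$

By Lemma IV.1, w.h.p. $|W|\ge\frac12ne^{-ka}$ for every $k$-set $R$. For a fixed $R$, the set $W$ is determined without exposing any pair inside it. If it is this large, it is independent with probability at most

$$\exp\big(-\Omega(pn^2e^{-2ka})\big)\le\exp\big(-\Omega((bn)^{\varepsilon}/a)\big).$$

There are at most $\exp(\lambda^2/a)$ sets $R$, so w.h.p. none is feasible.

*Upper bound.* Fix distinct nodes $u,v$. Let $Z$ be the ball of radius $t-2$ around $v$ in $G-u$, found by exposing the pairs of $G-u$ that meet the ball of radius $t-3$. Unless (P1) fails, $p|Z|\le2b$.

The graph $G-Z$ is an unexposed random graph with mean degree $d-o(1)$. By the proof of (P1), w.o.p. it has $(1+o(1))d^{t-2}$ nodes $r\ne u$ within distance $t-2$ of $u$. Each of these has a neighbor in $Z$ independently, with probability at most $2b$. So w.o.p. at least $(1-o(1))d^{t-2}$ of them have none.

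Such a node $r$ is at distance at least $t$ from $v$ in $G-u$. If $uv\in E$, then $\operatorname{dist}(r,v)\le t-1$, so every shortest path from $r$ to $v$ passes through $u$. Thus $uv$ is unavoidable for $r$. Exchanging $u$ and $v$ gives a disjoint set of such nodes.

Every edge is therefore unavoidable for at least $(2-o(1))an$ nodes. Select each node as a root with probability $(1+\varepsilon)k^*/n$. The expected number of edges unavoidable for no selected root is at most $nd\,(bn)^{-1-\varepsilon/2}=o(1/a)$. Adding one end of each such edge gives a feasible set of expected size at most $(1+\varepsilon+o(1))k^*$. ∎

### B. Waxman model

In the Waxman model [9], the nodes are points in a region of diameter $\ell$. Two nodes at Euclidean distance $z$ are joined with probability $\beta e^{-z/(\alpha\ell)}$. Given the positions, the edges are independent, and their probabilities lie in $[e^{-1/\alpha}\beta,\beta]$. The next theorem therefore applies when $\alpha$ is fixed and $\beta=n^{x-1}$.

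Let $\operatorname{dens}(G)$ be the maximum of $|E(G[S])|/|S|$ over nonempty sets $S\subseteq V$.

**Theorem VI.2:** Fix $0<\sigma\le1$ and $0<x<1$ with $1/x$ not an integer. Put $d=n^x$ and $p=d/n$. Let the edges of $G$ appear independently, with probabilities in $[\sigma p,p]$. Then w.h.p.

$$\mathrm{opt}_E(G)=(1+o(1))\operatorname{dens}(G)\qquad\text{and}\qquad\frac{\mathrm{opt}_A(G)}{\mathrm{opt}_E(G)}=\Omega\big(n^{1-x\lfloor1/x\rfloor}\big).$$

*Proof:* Define $t,c,b$ as before. Now $t$ is fixed, and both $c$ and $1/b=n^{1-x\lfloor1/x\rfloor}$ are positive powers of $n$. W.o.p. all degrees lie in $[\sigma d/2,2d]$, so $\sigma d/4\le\operatorname{dens}(G)\le d$. A tree has fewer than $|S|$ edges inside $S$, so $\mathrm{opt}_E\ge\operatorname{dens}(G)$.

Order the nodes at random, and let $R_k$ consist of the first $k$. Fix a node $v$ and an integer $k\in[\sigma d/4,3d]$, and repeat the search in the proof of Lemma V.2 with $R=R_k$. W.o.p. $|B_{t-1}(v)|=O(bn)$ and every processed node has at least $\sigma d/2$ children. Hence $|Y_u|=\Omega(d^{t-2})$ and, w.o.p., $|R'|=(1-o(1))k$.

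The events $r\in\Gamma(u)$ are independent and have probability $\Omega(b)$. Delete members of the sets $\Gamma(u)$ independently, so that all these probabilities take a common value $\Omega(b)$. Since $kb=\Omega(c)$, w.o.p. every $\Gamma(u)$ still has at least $s=\lceil\lambda\rceil$ members.

This gives Hall's condition for sets of at most $s$ arcs into $v$. Lemma V.1, with $\delta=1$, $\rho=1-\varepsilon/2$ and $C=9/\sigma$, gives it for larger sets of at most $(1-\varepsilon)k$ arcs. By a union bound, w.h.p. this holds for all $v$ and $k$.

By Hakimi's theorem [10], every graph $G$ has an orientation with all in-degrees at most $\lceil\operatorname{dens}(G)\rceil$. Take the least $k$ with $(1-\varepsilon)k\ge\lceil\operatorname{dens}(G)\rceil$. Observation 1 gives $\mathrm{opt}_E\le k$, which proves the first statement.

The same search shows that every root $r$ has $\Omega(bn)$ nodes at distance $t-1$. A node outside $B_{t-1}(r)$ has $\Omega(c)$ expected neighbors among them, so w.o.p. it has at least two. In particular, $G$ is connected. An edge unavoidable for $r$ must have its child in $B_{t-1}(r)$, and each child accounts for at most one such edge. Therefore $\mathrm{opt}_A=\Omega(|E|/(bn))=\Omega(d/b)$, while $\mathrm{opt}_E=O(d)$. ∎

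### C. Discussion

In the second and fourth rows of Table I, the optimum is proportional to $y^{1/t-1}$. In these ranges, a denser network needs *fewer* trees to cover its links.

The excess over the edge count is asymptotically largest when $c=\ln d$. There Theorem III.1 gives

$$\mathrm{opt}_E=(1+o(1))\,\frac d2\,\max\Big\{2,\frac{\ln n}{\ln d}\Big\}.$$

For polylogarithmic $d\ge(\ln n)^{100}$, the excess factor has order $\ln n/\ln\ln n$.

At $d=\sqrt{3n\ln n}$, Theorem VI.1 gives $\mathrm{opt}_A/\mathrm{opt}_E=(2+o(1))\sqrt{n/(3\ln n)}$. The grid example of [1] has ratio $\sqrt n/2$. Thus a typical graph of this density separates the two problems almost as widely as that example. The gap of about 40% reported in [1] for 300-node networks does not persist as $n$ grows in the ranges of Theorems VI.1 and VI.2.

## VII. CONCLUSION

Under assumption (1), we determined asymptotically how many BFS-trees are needed to cover $G(n,p)$. The answer is the largest of three lower bounds, given by the edge count, by leaves and by horizontal edges. Random sampling followed by matching attains it, so no heuristic can improve the leading term. In the ranges of Section VI, we also showed that giving up the choice of trees costs an unbounded factor, and often a polynomial one.

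Three cases remain open: the E-Problem when a power of $d$ has order $n$, the A-Problem when $c<3\ln n$, and both problems for mean degree below $(\ln n)^{100}$. We did not try to optimize the exponent 100.
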